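# A dichotomy for searching the mode-directed hypothesis space bounded by a bottom clause

Claude

*Autonomous unpublished manuscript*

**Abstract** A system that searches the generalisations of a bottom clause must decide whether to keep the order of the literals and whether to split variables. This gives four hypothesis spaces, each ordered by subsumption relative to the bottom clause. We ask when the consistent clauses of such a space can be identified in time quasi-polynomial in the size of the bottom clause and the number of consistency tests that no algorithm can avoid. We answer this for every fixed finite set of function-free mode declarations, with consistency given by an arbitrary monotone test and with no length or depth bound on hypotheses. With order and splitting, as in Progol, such a search always exists. With order and no splitting, it exists unless one recursive component of the types has both a mode with two recursive inputs and a mode with two recursive outputs. With free order, it exists unless some mode has two recursive inputs. In every excepted case, deciding whether the search is finished is coNP-complete.

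**Keywords** Bottom clause · Mode declarations · Variable splitting · Subsumption lattice · Dualization

## 1 Introduction

Progol (Muggleton 1995) and Aleph (Srinivasan 2007) look for hypotheses among the generalisations of a bottom clause. Tamaddoni-Nezhad and Muggleton (2009) identified the order that governs this search, proved that it is a lattice, and suggested that its structure should lead to more efficient search algorithms. They also isolated two design decisions. Progol keeps the literals in the order of the bottom clause, which loses some hypotheses. It also splits variables, which gains hypotheses but greatly enlarges the space. In this paper we determine when the space can be searched efficiently, and how the answer depends on these two decisions.

The spaces are exponentially large, so a yardstick is needed. The *border* of a learning problem consists of its most general consistent clauses and its most specific inconsistent clauses. An algorithm that identifies the consistent clauses by testing must test the whole border. We call a space *searchable* if this task can be done in time quasi-polynomial in the sizes of the border and the bottom clause, counting each test as one step.

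Searchability can be read off the mode declarations. Group the types into components of mutually derivable types. A mode is a *junction* at a component if it has at least two inputs and an output there. It is a *fork* if it has an input and at least two outputs there. Our result is Table 1.

**Table 1** When the space is searchable. The conditions are also necessary, unless all of NP can be decided in quasi-polynomial time.

| | With splitting | Without splitting |
|---|---|---|
| Order of the bottom clause | always | no component has both a junction and a fork |
| Any order allowed by the modes | there is no junction | there is no junction |

Under the same complexity assumption, Progol's design is thus the only one of the four that is searchable for all mode declarations. Its incompleteness with respect to order can be repaired without losing searchability exactly when there is no junction. Switching off variable splitting makes the space smaller, yet can make it intractable.

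Throughout, clauses are function-free and the mode declarations are fixed. Bounds on depth may be used to construct the bottom clause, but no depth or length bound is imposed on the hypotheses. The hardness results allow any mode-conforming ordered bottom clause and any monotone test.

Section 2 defines the spaces, and Sect. 3 reduces search to the problem of finding an unclassified clause. Sections 4, 5 and 6 give the algorithms. Section 7 proves hardness and assembles the dichotomy. Sections 8 and 9 discuss related work and conclude.

## 2 Preliminaries

**Definition 1** (Modes and bottom clauses) Let $M$ consist of one head mode and finitely many body modes. Each argument is +type or −type. Constant arguments are regarded as part of the predicate symbol, and recall is unbounded. A *position* is an argument place in a clause. An *input* is a + position in the body. A *source* is a + position in the head or a − position in the body.

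An ordered clause *conforms* to $M$ if each literal is labelled with a mode, each variable has one type, and the variable at each input also occurs at a source in the head or in an earlier literal. A *bottom clause* $\bot$ is any conforming ordered clause. Repeated literals are allowed.

We discard modes that occur in no conforming clause. We write $n$ for the total number of literals and positions of $\bot$, and $j\ge1$ for a bound on the number of inputs of a mode. Constants may depend on $M$. Logarithms are binary.

**Definition 2** (Pattern) A *pattern* consists of the head of $\bot$, a set of its body literals, and a partition of their positions into *classes*. Positions in one class must carry the same variable in $\bot$. We write $x\le y$ if every literal of $x$ is in $y$ and every class of $x$ lies inside a class of $y$.

A pattern denotes the clause with one variable for each class. This is the encoding of Tamaddoni-Nezhad and Muggleton (2009), and $x\le y$ says that $x$ subsumes $y$ relative to $\bot$. Note that greater patterns are more specific. Patterns form a lattice with operations $\vee$ and $\wedge$.

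For a set $X$ of positions, $x\vee[X]$ merges the classes that meet $X$. To *cut $x$ along $X$* is to divide each class into its parts inside and outside $X$. We write $x-\ell$ for $x$ with the literal $\ell$ deleted.

**Definition 3** (Derivation) A *derivation* of a pattern is a listing of its body literals in which every input shares its class with a source in the head or in an earlier literal.

A listing also orders the positions: first the sources of the head, then the body literals with inputs before sources, and last the − positions of the head. It is a derivation exactly when no class begins with an input.

**Definition 4** (The four spaces) A pattern is *derivable* if it has a derivation, and *ordered* if the order of $\bot$ is one. It is *unsplit* if its partition is the restriction of that of $\bot$. We let FS and OS be the sets of derivable and of ordered patterns, and FU and OU their unsplit members.

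The letters stand for free or ordered, and split or unsplit. Apart from the depth bound and the empty clause, OS is the space of Progol's refinement operator, and OU is that space with splitting switched off. Below any pattern $x$ (unsplit, if the space is) there is a greatest member $\mathrm{int}(x)$ of the space. It is found by forward chaining.

*Example 1* Take the modes $h(+t)$, $e(+t,-t)$ and $r(+t)$, and let
$$\bot = h(X)\leftarrow e(X,Y),\,r(Y),\,e(X,Z),\,e(Z,Y).$$
Deleting $e(X,Y)$ gives a member of FU that is not ordered. Renaming the last occurrence of $Y$ in $\bot$ gives a member of OS that is not unsplit.

**Definition 5** (Levels, junctions and forks) The *type graph* has an edge from each input type to each output type of each body mode. Number its strongly connected components $1,\dots,h$ so that no edge leads to a smaller number. These numbers are the *levels* of types, and hence of positions and classes. The level of a literal is the greatest level of its inputs, or 0 if it has none.

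A body mode is a *junction* at level $\tau$ if it has at least two inputs and at least one output of level $\tau$. It is a *fork* at level $\tau$ if it has at least one input and at least two outputs of level $\tau$.

The outputs of a literal have at least its level. Consequently a derivation remains a derivation when it is stably sorted by level.

*Example 2* The modes atm(+mol, −atom) and bond(+mol, +atom, −atom) have no junction. The modes dec(+int, −int), plus(+int, +int, −int) and mult(+int, +int, −int) have junctions but no fork. These are natural modes for the example with which Tamaddoni-Nezhad and Muggleton illustrate incompleteness due to order. The modes build(+tree, +tree, −tree) and parts(+tree, −tree, −tree) have both.

## 3 Borders and witnesses

Let $S$ be one of the four spaces. A *consistency test* is a predicate on $S$ such that every pattern above a consistent one is consistent. Covering at most a given number of negative examples is such a predicate.

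**Definition 6** (Border) The *border* is the set of minimal consistent and maximal inconsistent members of $S$. Its size is denoted by $\beta$.

The border determines the test. It contains a best consistent clause, if there is a consistent clause, for every score that does not increase under specialisation of consistent clauses. Reversing the answer on one border element gives another consistency test, so $\beta$ tests are necessary (Mannila and Toivonen 1997). Exhaustive refinement can need exponentially more. If $\bot$ has $r$ independent literals and only $\bot$ is consistent, there are $2^r-1$ inconsistent clauses, but $\beta=r+1$.

**Definition 7** (Witness problem) Let $A,B\subseteq S$ satisfy
$$b\not\le a\qquad\text{for all } a\in A,\ b\in B. \tag{1}$$
A *witness* is a member of $S$ that is below no $a\in A$ and above no $b\in B$. Given $\bot$, $A$, $B$ and $w\in S$, the *witness problem* is to find a witness $y\le w$ or report that none exists. We put $N=n+|A|+|B|$.

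The following reduction adapts joint generation (Bioch and Ibaraki 1995; Gurvich and Khachiyan 1999), also known as Dualize and Advance (Gunopulos et al. 2003).

**Theorem 1** *The border can be computed with $n^{O(1)}\beta$ tests, $O(n\beta)$ calls to the witness problem with $N\le n+\beta+1$, and polynomial additional time.*

*Proof* The number of literals plus positions minus classes increases along any chain, so chains have length at most $n$. If $x<y$ in $S$, then some $x'\in S$ with $x<x'\le y$ arises from $x$ by merging two classes or adding one literal. Indeed, if $y$ has additional literals, take the first one in its derivation and attach its inputs to their first sources. In the split spaces, give it fresh outputs. There are $n^{O(1)}$ such refinements. Hence we can climb from an inconsistent pattern to a maximal one with $n^{O(1)}$ tests.

Start with $A=B=\emptyset$ and repeatedly find and test a witness $y$. If $y$ is inconsistent, climb from it and add the result to $A$. If $y$ is consistent, repeatedly find and test a witness $y'\le y$ for the pair $A,\{y\}$. When $y'$ is consistent, it replaces $y$. Otherwise climb from $y'$ and add the result to $A$. When no $y'$ remains, $y$ is minimal consistent, and we add it to $B$.

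Every addition is a new border element, and $y$ is replaced at most $n$ times before each addition to $B$. When there is no witness, $A\cup B$ is the whole border. □

## 4 Ordered clauses with variable splitting

In this section $S$ is OS or FS. We build a witness from below, aiming to halve the number of members of $A$ that lie above the current pattern. The following lemma deals with an obstructed attempt to merge two classes.

**Lemma 1** *Let $P\ne Q$ be classes of a witness $y$ and let $\emptyset\ne W\subseteq Q$. Obtain $y'$ by moving $W$ to $P$, and let $y^+=y\vee[P\cup Q]$. Suppose that $y'$ and $y^+$ are in $S$ and are not witnesses. Then there are $b\in B$ with $b\le y^+$ and a set $T$ such that:*

1. *$T$ is $W$, or the union of $W$ with a class of some $a\in A$;*
2. *the classes of $b$ divided by $T$ are exactly those meeting both $P$ and $Q$, and each such class $C$ has $C\cap T\subseteq Q$ and $C\setminus T\subseteq P$.*

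*Proof* If $b\le y'$ for some $b\in B$, take $T=W$. Otherwise $y'\le a$ for some $a\in A$. As $y\not\le a$, the set $Q\setminus W$ is nonempty and lies in a class of $a$ disjoint from $P\cup W$. Let $T$ be the union of this class with $W$. Then $T\cap(P\cup Q)=Q$, and $T$ divides no other class of $y$. Since $y^+\ge y$ is below no member of $A$, there is $b\in B$ with $b\le y^+$, and any such $b$ will do. □

For use in Sect. 6, we allow the order of some literals to be unknown. Divide the body of $w$ into a set $I$ and a linearly ordered set $F$. For OS we always take $I=\emptyset$ and the order of $\bot$.

**Definition 8** (Regular patterns and places) A pattern is *regular* if it has a derivation listing its literals from $I$ first and then its literals from $F$ in their order. The sources of the head, the literals of $I$ and their positions have *place* 0. The places $1,2,\dots$ are given in turn to each literal of $F$ followed by its inputs and sources, and finally to the − positions of the head.

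**Definition 9** (Step) A *step* from $z$ is a pattern at most $w$ obtained in one of two ways.

1. Merge two classes. The place of the step is the larger of their least places.
2. Add a literal $\ell$ with singleton outputs, attaching each input $p$ to the class of a source $u_p$. Each $u_p$ must lie in the head, or in a literal that can be derived in $z$ using only literals whose place is at most that of $\ell$. The place of the step is that of $\ell$.

**Lemma 2** *Let $z\le y\le w$ with $y$ regular. Suppose that no step from $z$ of place less than $t$ is below $y$. Then $y$ and $z$ have the same literals and the same partition at places less than $t$.*

*Proof* If $y$ merges two positions of $z$ of place less than $t$ which $z$ separates, we get a step of the first kind. Assume this does not happen. If $y$ has an additional literal of place less than $t$, take the first one in a regular derivation. The literals before it are in $z$ and are derivable there. Attaching its inputs to their first sources gives a step of the second kind. □

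A pattern is *derivable from* a set $D$ of inputs if it has a derivation once the classes meeting $D$ are treated as having a source in the head. We call the members of $D$ *marks*.

**Lemma 3** *In time $N^{O(\log N)}$ one can compute a list of patterns with the following property. If there is a regular witness below $w$, then some listed $z$*

1. *is below a witness $y\le w$, and is below no member of $A$;*
2. *is derivable from at most $j\log(2N)$ inputs of literals in $I$;*
3. *is ordered, if $S=\mathrm{OS}$.*

*Proof* We grow a tree of patterns whose root is the head with distinct variables. Put $A_z=\{a\in A:z\le a\}$. A node $z$ with $A_z=\emptyset$ is a leaf and is listed. At any other node, call $g\ge z$ *rare* if $|A_g|\le|A_z|/2$. The rare steps are children of $z$. If some step is not rare, choose such a step $\alpha$ of least place $t$ and make it a child. In that case the following patterns are also children, whenever they are rare and at most $w$:
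$$(b\vee\alpha)-\ell,\quad\text{if $\alpha$ adds the literal $\ell$}, \tag{2}$$
$$z^+\vee b^T\vee[X\cup\{u,u^*\}]\vee[X'\cup\{v,v^*\}]. \tag{3}$$
Here $b\in B$, and $u,v,u^*,v^*$ are positions. The pattern $z^+$ is $z$, or $z$ with one new literal whose outputs are singletons and whose inputs are singletons or attached to classes of $z$. The set $T$ is as in Lemma 1(1), where $W$ is a *unit*, meaning a class of $z$ or a single position outside $z$. The pattern $b^T$ is $b$ cut along $T$. The sets $X$ and $X'$ collect the parts of the divided classes that lie outside and inside $T$, respectively.

A node has $N^{O(1)}$ children, at most one of which is not rare. A branch has at most $n$ edges, at most $\log(2N)$ of which lead to rare children. This proves the time bound. Observe also that, by (1),
$$g\ge z \text{ and } g\vee\alpha\ge b \text{ for some } b\in B\quad\Longrightarrow\quad g\text{ is rare}, \tag{4}$$
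because $A_g$ and $A_\alpha$ are then disjoint.

Call a node *sound* if it is below a regular witness at most $w$, is derivable from its marks, and is ordered in the case of OS. If a regular witness exists, the root is sound with no marks. It suffices to show that a sound inner node $z$ has a sound child, with at most $j$ new marks if the child is rare and none otherwise.

Steps preserve derivability from the marks and, for OS, order. So we may assume that no regular witness at most $w$ lies above $\alpha$ or above a rare step. From now on we consider only regular witnesses between $z$ and $w$. None equals $z$, since $A_z\neq\emptyset$. By Lemma 2, $\alpha$ exists, and all these witnesses agree with $z$ at places less than $t$.

*Case 1: $\alpha$ merges two classes.* Let $u,v$ be positions of least place in them. Choose a witness $y$ and a regular derivation so that, of the two classes containing $u$ and $v$, the one beginning later is as small as possible. Call it $Q$ and the other $P$, and name the positions so that $u\in P$ and $v\in Q$.

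Let $W$ be a unit in $Q$ that avoids the first position of $Q$. If there is none, then $Q$ is a unit and we take $W=Q$. Moving $W$ to $P$ preserves the derivation and keeps the pattern above $z$. The result is above $\alpha$ or has a smaller class $Q$, so it is not a witness. Nor is $y^+=y\vee\alpha$. Thus Lemma 1 applies. Put $z^+=z$.

*Case 2: $\alpha$ adds $\ell$, and some witness $y$ lacks $\ell$.* The pattern $y\vee\alpha$ is regular and is not a witness, so it is above some $b\in B$. Let $g$ be the pattern (2). Then $z\le g\le y$ and $g\vee\alpha\ge b$. The outputs of $\ell$ are singletons in $b\vee\alpha$, so deleting $\ell$ deprives no input of a source. Hence $g$ is sound with no new marks, and it is a child by (4).

*Case 3: $\alpha$ adds $\ell$, and every witness contains $\ell$.* Choose a witness $y$ in which as many inputs $p$ of $\ell$ as possible share a class with $u_p$. Some input $v$ does not, because $y\not\ge\alpha$. Put $u=u_v$, let $P$ and $Q$ be the classes of $u$ and $v$, and let $W=\{v\}$.

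There is a regular derivation of $y$ in which $u$ precedes $\ell$. For $\ell\in F$ this follows from the places. For $\ell\in I$, begin with the literals of $I$ that derive $u$ in $z$. So moving $v$ to $P$ gives a regular pattern. By the choice of $y$, neither this pattern nor $y^+$ is a witness, and Lemma 1 applies.

If $\ell\in F$, form $z^+$ by adding $\ell$ and attaching each input to its first source in $y$. These sources have place less than $t$, so they are in $z$. If $\ell\in I$, add $\ell$ with singleton positions and mark its inputs.

*Completion of Cases 1 and 3.* If $t=0$, put $u^*=u$ and $v^*=v$. If $t>0$, let $u^*,v^*$ be the first positions of $P,Q$. These are positions of $z$: either their place is less than $t$, or we are in Case 1 and it is the place $t$ of a position of $z$.

Form $g$ by (3), with $b$ and $T$ from Lemma 1. Then $z\le g\le y$. As $\alpha$ merges $u$ and $v$, we have $g\vee\alpha\ge b$, so $g$ is a child by (4).

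To derive $g$ from the marks, derive $z^+$ and then follow a derivation of $b$. An input of $b$ in an undivided class keeps its source. An input in a divided class now shares a class with $u^*$ or $v^*$. If $t=0$, that position is a source or an input of $z^+$, so its class is already supplied. If $t>0$, it begins a class of $y$ that contains an input, so it is a source, and it lies in $z$.

For OS, the patterns $z^+$ and $b$ are ordered. Each of $u^*,v^*$ is either a source of the head or first in its class of $y$, so it precedes the inputs attached to it. Hence $g$ is ordered, and in both spaces $g$ is sound. □

**Theorem 2** *For every $M$, the witness problem for OS can be solved in time $N^{O(\log N)}$.*

*Proof* Apply Lemma 3 with $I=\emptyset$ and check each listed pattern. The promised $z$ is ordered and below no member of $A$. It is above no member of $B$, because it is below a witness. □

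## 5 Clauses without variable splitting

Without splitting, a new literal cannot be given fresh outputs, and Case 2 above fails. We now work downwards from $w$ and reduce the number of members of $B$ below it. The difficulty is that a witness may need a literal that is rare in $B$ in order to support frequent ones. We analyse this in a form that also serves Sect. 6.

**Definition 10** (Network) A *network* is a finite set of *items*, each with its own inputs. Every input has a level in $\{1,\dots,h\}$, and some inputs are *given*. An item may *feed* inputs. An item that feeds an input of level $\tau$ has no input of greater level. Level $\tau$ is *narrow* if every such item has at most one input of level $\tau$.

In a set $Y$ of items, we define inductively that an input is *available* if it is given or fed by a derivable item, and that an item of $Y$ is *derivable* if all its inputs are available. The set $Y$ is *valid* if all its items are derivable. An item $e$ of a valid set $Y$ is *removable* if $Y-e$ is valid.

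The members of FU below $w$ are the valid sets of a network on the body literals of $w$. An input is given if its variable occurs at a source of the head, and a literal feeds the inputs that carry its output variables. The network of OU is the same, except that a literal feeds only later literals. In both, a level without a junction is narrow.

Put $\delta_\tau=2^{\tau-h-2}$, so that $\delta_{\tau+1}=2\delta_\tau$ and $\delta_{h+1}=1/2$.

**Lemma 4** *Consider a network in which every level is narrow, or a network of OU in which every level is narrow or has no fork. Give the items weights $\mu$. Let $Y$ be a valid set that contains every item of weight at least $\delta_1$, and whose removable items have weight at least $1/2$. Suppose that $Y$ also contains an item of weight less than $\delta_1$.*

*Then there are a level $\tau$, items $e,f\in Y$ with $\mu(e)<\delta_\tau$ and $\mu(f)\ge2\delta_\tau$, and a set $R$ of inputs with the following properties, where "heavy" means of weight at least $\delta_\tau$.*

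1. *Every item of $Y-e$ that is not derivable in $Y-e$ is heavy.*
2. *The inputs in $R$ belong to heavy items and are unavailable in $Y-e$.*
3. *The item $f$, and every heavy item that feeds an input in $R$, has an input in $R$.*
4. *$R$ is computable in polynomial time from $\tau$, one input, and the weighted network restricted to the heavy items.*

*Proof* Let the *rank* of $g\in Y$ be the least level of an input of an item of $Y-g$ that is unavailable in $Y-g$. If $g$ is removable, its rank is $h+1$. Take the greatest $\tau$ such that some item of rank $\tau$ has weight less than $\delta_\tau$. The hypotheses show that $\tau$ exists and $\tau\le h$. Fix an order in which $Y$ can be derived, and let $e$ be the last such item.

Let $g$ be an underivable item of $Y-e$. It comes after $e$ and has an input of level at least $\tau$. So it feeds only inputs of level at least $\tau$, and by induction along the derivation its deletion affects no lower level. Thus its rank is at least $\tau$. By the choice of $\tau$ and $e$, the item $g$ is heavy, and
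$$\mu(g)\ge2\delta_\tau\quad\text{unless $g$ has rank $\tau$.} \tag{5}$$
This proves property 1.

Suppose that level $\tau$ is narrow. Let $f$ be the last item of $Y-e$ having an input $p$ of level $\tau$ that is unavailable in $Y-e$. If $f$ had rank $\tau$, a later item would have an input of level $\tau$ unavailable in $Y-f$. That input would be unavailable in $Y-e$ too, where $f$ is underivable. This contradicts the choice of $f$, so $\mu(f)\ge2\delta_\tau$ by (5).

Let $R$ be the least set that contains $p$ and contains the input of level $\tau$, if there is one, of every heavy item feeding $R$. All heavy items are in $Y-e$. If one of them feeds an unavailable input of level $\tau$, it has an unavailable input itself. The level of that input is at least $\tau$ by the rank of $e$, and at most $\tau$ by Definition 10. By narrowness it is the item's only input of level $\tau$. Induction gives properties 2 and 3, and property 4 is clear.

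Suppose instead that the network is that of OU and has no fork at level $\tau$. If $g$ has rank $\tau$, the earliest input of level $\tau$ that is unavailable in $Y-g$ is not given and has $g$ as its only feeder in $Y$. Indeed, another feeder would have an earlier unavailable input of level $\tau$. Call an input of level $\tau$ *private to $g$* if it belongs to an item of $Y$, is not given, and has $g$ as its only feeder in $Y$.

Choose $p_1$ private to $e$. Given $p_i$, let $g_i$ be its item. Inductively $g_i$ is underivable in $Y-e$. If $\mu(g_i)\ge2\delta_\tau$, stop and put $f=g_i$. Otherwise $g_i$ has rank $\tau$ by (5), so some input $p^*$ is private to it. The item of $p^*$ is underivable in $Y-e$, hence heavy.

Let $p_{i+1}$ be the earliest input of level $\tau$ that belongs to a heavy item and is fed by $g_i$. As $g_i$ is not a fork, $p_{i+1}$ and $p^*$ carry the same variable. As $p_{i+1}$ is no later than $p^*$, it too is private to $g_i$. The process moves forward through the clause and therefore stops. The set $R=\{p_1,p_2,\dots\}$ has properties 2, 3 and 4. □

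**Theorem 3** *The witness problem can be solved in time $N^{O(\log N)}$ for FU if $M$ has no junction, and for OU if no level has both a junction and a fork.*

*Proof* Put $B_w=\{b\in B:b\le w\}$. If $B_w$ is empty, then either $w$ is a witness or there is none below it. Otherwise let $\mu(\ell)$ be the fraction of $B_w$ containing $\ell$, and check whether $\{\ell:\mu(\ell)\ge\delta_1\}$ is a witness. If it is not, we list polynomially many subsets $w'$ of $w$. Each contains at most a fraction $1-\delta_1$ of $B_w$, and every minimal witness $y\le w$ is contained in one of them. Recursion on the patterns $\mathrm{int}(w')$ has depth $O(\log N)$ and proves the theorem.

If $y$ lacks a literal $\ell$ with $\mu(\ell)\ge\delta_1$, take $w'=w-\ell$.

If $y$ has a removable literal $\ell$ with $\mu(\ell)<1/2$, minimality gives $y-\ell\le a$ for some $a\in A$. Take $w'=(w\cap a)\cup\{\ell\}$. By (1), every $b\le w'$ contains $\ell$.

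Otherwise Lemma 4 applies to $y$. Obtain $w'$ by deleting every literal that feeds $R$ and is neither heavy nor $e$. By properties 1 and 2, no literal of $y$ is deleted. Suppose that $b\le w'$ contains $f$. Consider the first literal in a derivation of $b$ that has an input in $R$. This input is not given, so an earlier literal feeds it. That literal is not heavy, by property 3, so it is $e$. The fraction of $B_w$ below $w'$ is therefore at most
$$1-\mu(f)+\mu(e)\le1-\delta_\tau.$$

By property 4, all candidates of the three kinds can be listed in polynomial time. We retain those that reduce $B_w$ as required. □

## 6 Variable splitting with free order

In this section $S=\mathrm{FS}$ and $M$ has no junction. We combine the two methods to discover an order for some witness, one level at a time. Whenever this fails, $B_w$ shrinks.

Fix $w$ with $B_w\ne\emptyset$ and define $\mu$ as before. Put $k=\lceil j\log(2N)\rceil+1$ and $\varepsilon=\delta_1/(2k^2)$. Call a pattern $w'\le w$ *shrinking* if at most a fraction $1-\varepsilon$ of $B_w$ lies below it. An order of the literals of $w$ of level greater than $\sigma$ is *good for $\sigma$* if some witness below $w$ is regular for it, with the remaining literals as $I$.

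**Lemma 5** *Let $1\le\sigma\le h$. From an order good for $\sigma$, one can compute in time $N^{O(\log N)}$ a list of shrinking patterns and a list of orders. Either some listed pattern has a witness below it, or some listed order is good for $\sigma-1$.*

*Proof* We carry out the construction below for each pattern listed by Lemma 3, and analyse it for the promised $z$. Let $y_0\ge z$ be its witness and $D$ its marks, so that $|D|<k$. Units are again the classes of $z$ and the other single positions. Call a literal or class *upper* if its level is at least $\sigma$, and *lower* otherwise.

*Step 1: a witness whose upper classes have few units.* Fix a derivation of $y_0$, and let $s(p)$ be the first source in the class of an input $p$. Let $E$ be the least set of inputs that contains $D$ and, with each $p$, the inputs of the literal containing $s(p)$. Obtain $y_1$ from $z$ by adding the literal of $s(p)$ and merging $p$ with $s(p)$, for each $p\in E$. We can derive these literals first and then $z$. As $z\le y_1\le y_0$, the pattern $y_1$ is a witness.

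All inputs in $E$ have level at most $\sigma$. Since there is no junction, those of level $\sigma$ are covered by $|D|$ chains, each passing from $p$ to the unique input of level $\sigma$ in the literal of $s(p)$. First sources become strictly earlier along a chain, so a chain meets each class of $y_0$ at most once. Hence every upper class of $y_1$ is a union of at most $k$ units.

Let $y$ be minimal among the witnesses obtained from $y_1$ by deleting upper literals and dividing upper classes between units. For an upper class $C$ of $y$, let $\hat C$ be the union of the at most $k$ units meeting it. The positions of $y$ in $\hat C$ are exactly those of $C$. Every lower literal with a position in $\hat C$ belongs to $y$.

*Step 2: four kinds of candidate.* Link two units if at least a fraction $\varepsilon$ of $B_w$ has a class meeting both. A *block* is the union of a connected component of units. We list all shrinking patterns of the four kinds below. If one of them is above $y$, we are done. So we may assume the conclusion stated for each kind.

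(a) Take $w-\ell$ for a literal $\ell$. We may assume that $y$ contains every literal with $\mu(\ell)\ge\varepsilon$.

(b) Cut $w$ along a union of at most $k$ units. We may assume that each $\hat C$ is a union of blocks. If $V\subseteq\hat C$ is a block, it follows that
$$\text{less than a fraction } k^2\varepsilon=\delta_1/2 \text{ of } B_w \text{ has a class meeting both } V \text{ and } \hat C\setminus V. \tag{6}$$

(c) Add $\ell$ to $(a\wedge w)-\ell$, where $a\in A$, in any way that merges no existing classes. By (1), every $b$ below such a pattern contains $\ell$. If $\ell$ is an upper literal of $y$ and $y-\ell$ is derivable, then $y-\ell$ is below some $a$ by minimality, and one of these patterns is above $y$. We may therefore assume $\mu(\ell)\ge1/2$ for all such $\ell$.

(d) Cut $a\wedge w$ along two unions of at most $k$ units, and then merge two classes. Suppose that cutting $y$ along a block $V\subsetneq\hat C$ leaves it derivable. The result is below some $a$. Cut $a\wedge w$ along $V$ and $\hat C$, and merge the classes containing $C\cap V$ and $C\setminus V$. This pattern is above $y$. By (1), every $b$ below it has a class meeting both $V$ and $\hat C\setminus V$, so it is shrinking by (6). We may assume that no such cut of $y$ is derivable.

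*Step 3: a network.* Take as items the upper literals of $w$, with their inputs of level at least $\sigma$. An input is given if its block contains a source in the head or in a lower literal. A literal feeds the inputs in the blocks of its sources. This much is known to the algorithm.

For the analysis, fix a derivation of $y$ sorted by level. Suppose that $\hat C$ contains several blocks. By (d), $C$ contains an input, so it has a first source $s$. For each block $V\subseteq\hat C$ not containing $s$, add an item of weight $\delta_1/2$, called the *wire* of $V$. It has one input, regarded as lying in the block of $s$, and it feeds the inputs in $V$. All levels are narrow.

Let $Y$ consist of the upper literals of $y$ and the wires. It is valid, as we see by inserting each wire after its source $s$. By (a), it contains all items of weight at least $\delta_1$. If a literal $\ell$ is removable from $Y$, then $y-\ell$ is derivable, so $\mu(\ell)\ge1/2$ by (c). If the wire of $V$ were removable, then $y$ cut along $V$ would be derivable, contrary to (d).

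Suppose that $Y$ has no item of weight less than $\delta_1$. Then there are no wires, and the upper literals of $y$ are exactly those of weight at least $\delta_1$. Forward chaining in the known network orders them. Append the other upper literals of $w$ and list this order. It is good for $\sigma-1$, since all inputs of level less than $\sigma$ are supplied by the head and the lower literals of $y$.

*Step 4: the remaining case.* Otherwise Lemma 4 gives $\tau,e,f,R$. Let $V$ be a block containing an input of $R$, and let $C$ be the class of this input in $y$. We claim that $V=\hat C$, unless $e$ is the wire of $V$.

Suppose that $V\ne\hat C$. If $V$ has a wire, then this wire feeds $R$ and is not heavy, so it is $e$ by properties 1 and 2. If $V$ has no wire, it contains the input of another wire of $\hat C$. That input is unavailable in $Y-e$, as are all inputs in $V$. By property 1 this wire must be $e$. But the inputs of $e$ are available in $Y-e$, a contradiction. The claim follows.

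Obtain $w'$ from $w$ by deleting the upper literals that feed $R$ and are neither heavy nor $e$, and by cutting along $\hat C$ for every class $C$ that meets $R$. Then $y\le w'$. By the claim and property 4, $w'$ is determined by $\tau$, one input, and either the literal $e$ or one union of at most $k$ units. So all possibilities can be listed.

Let $b\le w'$ contain $f$. In a derivation of $b$, take the first literal with an input $p\in R$, and an earlier source in the class of $p$. If this source lies in the block of $p$, then its literal is $e$, as in Theorem 3. Otherwise $e$ is the wire of that block, and $b$ is counted in (6). In either case at most a fraction $1-2\delta_\tau+\delta_\tau$ of $B_w$ lies below $w'$. So $w'$ is shrinking.

For each $z$ we have listed $(|A|+1)n^{O(k)}$ candidates, which gives the time bound. □

**Theorem 4** *If $M$ has no junction, the witness problem for FS can be solved in time $N^{O(\log^4N)}$.*

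*Proof* The case $B_w=\emptyset$ is immediate, as before. If there is a witness below $w$, the empty order is good for $h$. Apply Lemma 5 for $\sigma=h,\dots,1$, each time to all the orders just produced. Apply Lemma 3 to each final order and check the listed patterns. Literals of level 0 have no inputs, so an order good for 0 yields a pattern with no marks, which is a witness.

If no witness is found, recurse on $\mathrm{int}(w')$ for every listed shrinking pattern $w'$. Each call takes time $N^{O(\log N)}$ and makes at most that many further calls. The depth is $O(\varepsilon^{-1}\log N)=O(\log^3N)$. □

## 7 Intractable mode declarations

We show that in all remaining cases it is coNP-complete to decide that there is no witness. Membership in coNP is clear. We reduce from satisfiability of a 3-CNF formula $\varphi$ with variables $x_1,\dots,x_r$ and $s$ clauses, and take $w=\bot$.

Both constructions begin with a head with distinct variables and a fixed conforming *prefix* of body literals with fresh outputs. Together these supply a *service variable* of each input type. Each of their variables has at most one source. In later literals, unspecified inputs receive service variables and unspecified outputs receive fresh variables.

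Let $\Sigma$ be a component with a junction. For variables $X,Y$ with types in $\Sigma$, a *path* from $X$ to $Y$ is a nonempty chain of literals of bounded length, which follows the type graph through fresh intermediate variables. The gadget $\mathrm{AND}(X,X';Y)$ consists of paths from $X$ and $X'$ to two inputs of a junction literal, that literal, and a path from its output to $Y$. All its internal variables are fresh.

**Theorem 5** *If $M$ has a junction, the absence of a witness is coNP-complete for FU and for FS.*

*Proof* Regard $x_i$ and $\bar x_i$ as $2r$ independent Boolean arguments. Take a monotone circuit of linear size, with fan-in and fan-out at most two and no constants, for
$$\Phi=\varphi\vee\bigvee_i(x_i\wedge\bar x_i).$$
Give each node $g$ a variable $X_g$ of a fixed type in $\Sigma$, and let $X_1,\dots,X_{2r}$ belong to the argument nodes. Represent each conjunction by an AND gadget, and each disjunction or copy by a path from each predecessor. Let $Y_0$ be the variable of the output node, and add paths from $Y_{i-1}$ to $Y_i$ and from $Y_i$ to $X_i$ for $i\le2r$. Finally add a path from a service variable to each $X_i$, and call its last literal the $i$th *switch*. Let $\bot$ be this clause in any conforming order.

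For FU, let $z_0$ be $\bot$ without the switches. For FS, let $z_0$ be $\bot$ with the occurrence of $X_i$ in the $i$th switch split off, for every $i$. In either case the patterns of the relevant kind above $z_0$ are the patterns $z_J$ obtained by restoring a set $J$ of switches.

The pattern $z_J$ is derivable exactly when $\Phi(J)=1$. Until $Y_0$ is supplied, forward chaining just evaluates the circuit on $J$. Once $Y_0$ is supplied, so is every $X_i$, and then every literal can be derived.

Let $A$ contain $\mathrm{int}(\bot-\ell)$ for each body literal $\ell$ of $z_0$. For FS, add $\mathrm{int}(x)$ for each $x\not\ge z_0$ obtained by dividing one variable of $\bot$ in two, other than a variable of the head or prefix. Each such variable has boundedly many positions, so $|A|$ is linear in the size of $\varphi$. No derivable pattern divides a variable of the head or prefix. Consequently a member of the space is below no $a\in A$ exactly when it is above $z_0$.

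Let $B$ consist of the patterns $z_{\{x_i,\bar x_i\}}$. Condition (1) holds. The witnesses correspond to the sets $J$ that satisfy $\Phi$ and contain no complementary pair. Such a set exists exactly when $\varphi$ is satisfiable. □

**Theorem 6** *If some level has both a junction and a fork, the absence of a witness is coNP-complete for OU, even when $|A|=1$.*

*Proof* Let $\Sigma$ be that component. Write $\mathrm{fork}(X;Y,Y')$ for a fork literal with the indicated input and outputs, whose types lie in $\Sigma$. A dot denotes a service input. After the prefix, $\bot$ contains the following, in order:

1. $t_i=\mathrm{fork}(\cdot\,;U_i,T_i)$ and $f_i=\mathrm{fork}(\cdot\,;F_i,V_i)$, for $i\le r$;
2. a path from $T_i$ to $C_m$ if the $m$th clause contains $x_i$, and from $F_i$ to $C_m$ if it contains $\bar x_i$;
3. $\mathrm{AND}(D_{m-1},C_m;D_m)$ for $m=1,\dots,s$, where $D_0$ is a service variable;
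4. $k_0=\mathrm{fork}(D_s;U_1,V_1)$;
5. for $i=1,\dots,r$, the group $K_i$ consisting of $\mathrm{AND}(U_i,V_i;W_i)$ and $k_i=\mathrm{fork}(W_i;U_{i+1},V_{i+1})$.

The paths convert between types where necessary. Let $A=\{\bot-k_r\}$. Let $b_i$ consist of $t_i,f_i,K_i,\dots,K_r$ and the prefix literals on which they depend, and let $B=\{b_1,\dots,b_r\}$. These patterns are ordered and satisfy (1).

A witness $y$ contains $k_r$. Whenever it contains $k_i$ with $i\ge1$, it contains all of $K_i$. Take the least $i$ such that $k_i,\dots,k_r$ are all in $y$. If $i\ge1$, then $U_i$ and $V_i$ must be supplied by $t_i$ and $f_i$, so $b_i\le y$, which is impossible. Hence $i=0$. Now $y$ contains no pair $t_i,f_i$, since it is above no $b_i$. It also supplies every $C_m$. So $\varphi$ is satisfiable.

Conversely, take a satisfying assignment. Keep $t_i$ and the paths from $T_i$ when $x_i$ is true, and $f_i$ and the paths from $F_i$ when it is false. Together with the prefix and parts 3 to 5, these form a witness. □

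We can now state the dichotomy.

**Theorem 7** *Fix finite function-free mode declarations $M$ and one of the four spaces of Definition 4.*

1. *Suppose that the condition in Table 1 holds. For every bottom clause and consistency test, the border can be computed with $n^{O(1)}\beta$ tests. The time is $(n+\beta)^{O(\log(n+\beta))}$ for OS, OU and FU, and $(n+\beta)^{O(\log^4(n+\beta))}$ for FS.*
2. *Otherwise, the absence of a witness is coNP-complete. No algorithm computes the border for all bottom clauses and consistency tests in time quasi-polynomial in $n+\beta$, unless all of NP can be decided in quasi-polynomial time.*

*Proof* Part 1 follows from Theorems 1 to 4, and the first assertion of part 2 from Theorems 5 and 6. In those two constructions, call a pattern consistent if it is below no member of $A$. This test takes polynomial time. If $\varphi$ is unsatisfiable, the border is contained in $A\cup B$. If it is satisfiable, the border contains a witness. We could therefore decide satisfiability by running a supposed algorithm for the time allowed when $\beta=|A|+|B|$. □

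## 8 Related work and discussion

The order used here, its lattice structure, and the emphasis on literal order and variable splitting come from Tamaddoni-Nezhad and Muggleton (2009), who build on Muggleton (1995) and Badea and Stanciu (1999). Their ideal refinement operator reaches every clause, but gives no bound on the search in terms of the border. Their lattice without mode constraints is the case of OS with no inputs. Borders go back to Mitchell (1982) and Mannila and Toivonen (1997). The algorithm of Gunopulos et al. (2003) assumes a language that is representable as sets, an assumption which Nourine and Petit (2012) relax.

The witness problem is known as dualization. Fredman and Khachiyan (1996) solved it in quasi-polynomial time for Boolean lattices. Two ideas used above descend from their work: branching on frequencies, and recovering part of a witness from the border element that obstructs a change to it. Boros and Makino (2009) give a related halving scheme. Elbassioni (2009, 2020) extended the quasi-polynomial bound to products of lattices of bounded width and to distributive lattices. The mode-directed spaces belong in general to neither class. The set $R$ in Lemma 4 is a form of unfounded set (Van Gelder et al. 1991). The point of the lemma is that a suitable one can be computed from frequencies.

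Dualization in general lattices is coNP-complete (Babin and Kuznetsov 2017; Defrain and Nourine 2020), and the result for lattices given by implications rests on Kavvadias et al. (2000). The complements of the members of OU are the closed sets of an acyclic system of implications, and we claim no priority for the hardness of that broader class. The function $\Phi$ is the one used by Gurvich and Khachiyan (1999). Theorems 5 and 6 add that hardness occurs for every fixed mode declaration to which the algorithms do not apply.

Polynomial time should not be expected on the tractable side. If $M$ has a body mode, copies of one literal after the prefix give a Boolean lattice as an interval. Kobayashi et al. (2026) rule out polynomial-time Boolean dualization under the Exponential Time Hypothesis. We do not claim optimal exponents: for Boolean lattices, Elbassioni et al. (2026) achieve $N^{O(\sqrt{\log N/\log\log N})}$.

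Two further limits should be noted. The cost of an individual coverage test is not reduced. Also, patterns that select different literals of $\bot$ are counted separately in $\beta$, even if their clauses are equivalent under θ-subsumption. When the literals of $\bot$ have distinct predicate symbols or constants, the two orders coincide, and the hard tests of Sect. 7 are ordinary coverage tests on ground instances of the members of $A$.

## 9 Conclusions

For function-free mode declarations and hypotheses without length or depth bounds, we have classified when the space bounded by a bottom clause can be searched in time quasi-polynomial in its border and the bottom clause. In the positive cases the number of tests is within a factor polynomial in $n$ of the minimum. The ordered space with variable splitting is always a positive case. For the other three spaces, junctions and forks mark the exact line between quasi-polynomial search and a coNP-complete termination problem.
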